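# The Price of a Simulator in Adversarial MDPs with General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial Markov Decision Processes (MDPs) with bandit feedback, $K$ episodes and horizon $H$. Our only structural assumption is that the Q-function of every policy lies in a known class $\mathcal F$. For linear $\mathcal F$, Dai et al. (2023) obtain $\tilde O(\sqrt K)$ regret using a simulator of the transitions. We determine what the simulator is worth when $\mathcal F$ is arbitrary.

First, it is not needed for polynomial learnability. If a symmetric class is polynomially learnable as an adversarial bandit problem, then so is every adversarial MDP whose Q-functions it contains. Second, it does change the rate. For classes whose dimension at resolution $\gamma$ is at most $\gamma^{-p}$, a simulator gives regret $\tilde O(K^{1-1/(p+2)})$. Without one, we prove by upper and lower bounds that the worst-case regret is $K^{1-\Theta(1/(p\min\{p,H\}))}$. At a fixed accuracy, the gap can be exponential in $H$. Our algorithm rests on an auditing step, which turns a false prediction about one policy into evidence against many policies.

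## 1 Introduction

Adversarial MDPs model sequential decisions in which the dynamics stay fixed while the losses change arbitrarily between episodes. When the state space is large, the agent needs function approximation. The assumption best suited to policy optimization is that a known class contains the Q-function of every policy.

This assumption gives the agent no model of the transitions. Luo et al. (2021) and Dai et al. (2023), who study its linear case, therefore grant her a simulator. She uses it to learn which features her policy visits and to compute the Q-function of an exploration bonus. The second use is the hard one to replace, because the bonus is not one of the adversary's losses and its Q-function need not lie in the class. When these papers drop the simulator, they add the assumption that the transitions are linear. This leads to the question:

***If only the Q-functions are assumed to be realizable, what can be learned without a simulator, and at what rate?***

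We answer it for arbitrary classes, in terms of a scale-sensitive dimension $d(\gamma)$ (Definition 2.3). Section 3 adapts standard arguments to show that $d(\gamma)$ governs both the bandit problem and the MDP with a simulator. Against that baseline we prove two results.

1. **Removing the simulator (Theorem 4.4).** Average regret $\varepsilon$ is attainable after a number of episodes polynomial in $H$, $1/\varepsilon$, $d(\gamma')$ and the logarithms of the numbers of actions and features. Here $\gamma'=\mathrm{poly}(\varepsilon/H)/d(\gamma)$ and $\gamma=\mathrm{poly}(\varepsilon/H)$. We assume no Bellman completeness, exploratory policy or transition model.
2. **The nesting of $d$ inside itself is necessary (Theorem 5.1).** The exponent that it produces is optimal up to a constant factor. Without control of the class at a finer resolution, $2^{\Omega(H)}$ episodes can be needed where $\mathrm{poly}(H)$ suffice with a simulator.

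**Table 1.** Dependence of the regret on $K$. The last three rows concern classes with $d(\gamma)\le\gamma^{-p}$, and $c>0$ is an absolute constant.

| Result | Setting | Simulator | Regret |
|---|---|---|---|
| Luo et al. (2021) | linear-Q MDP | yes | $\tilde O(K^{2/3})$ |
| Dai et al. (2023) | linear-Q MDP | yes | $\tilde O(\sqrt K)$ |
| Dai et al. (2023) | linear MDP | no | $\tilde O(K^{8/9})$ |
| Liu et al. (2024, 2026); Kulkarni et al. (2026) | linear MDP | no | $\tilde O(\sqrt K)$ |
| Theorem 3.1 | $\mathcal F$-Q MDP | yes | $\tilde O(K^{1-1/(p+2)})$ |
| **Corollary 4.5** | $\mathcal F$-Q MDP | **no** | $\tilde O(K^{1-c/(p\min\{p,H\})})$ |
| **Theorem 5.1** | $\mathcal F$-Q MDP | **no** | $\Omega(K^{1-4/(p\min\{p,H-1\})})$ |

Our results are statistical. The simulator-free algorithm is not computationally efficient. Its polynomials are not optimized, so it does not give $\sqrt K$ regret for linear classes.

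### 1.1 Related Work

**Adversarial MDPs.** Luo et al. (2021) introduced the bonus framework that Dai et al. (2023) refine and that Section 3 follows. For linear MDPs without a simulator, $\sqrt K$ regret was obtained by Liu et al. (2024), and in polynomial time by Liu et al. (2026) and Kulkarni et al. (2026). In a linear MDP the expected next value of every bounded function is linear, which our assumption does not provide.

**All-Policy Realizability with Fixed Losses.** The closest work in technique is by Weisz et al. (2023), later made oracle-efficient by Mhammedi (2024). They remove the simulator for linear classes and fixed losses. We take two ideas from them. States where the action hardly matters can be skipped, and functions supported on the other states have realizable expectations (our Lemma 4.1). They also learn from failed consistency checks, measuring progress by a shrinking ellipsoid. Our audit replaces that argument, which is specific to linear classes.

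**General Classes against an Adversary.** Foster et al. (2022) show that adversarial decision making is governed by the convex hull of the model class. Hanneke and Wang (2026) characterize learnability for adversarial noisy bandits. Our dimension is a variant of the star number of Foster et al. (2021), applied to the symmetric convex hull.

**Lower Bounds.** The bounds of Du et al. (2020) and Lattimore et al. (2020) for misspecified linear classes hold even with a simulator. Wang et al. (2021) separate online access from a generative model when only the optimal Q-function is linear. We borrow their device of leaking probability to a terminal state, but must realize the Q-functions of all policies.

## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$, and $1_U$ is the indicator of a set $U$. Lists may have repeated entries. The notation $\tilde O$ hides logarithmic factors.

**No-Regret Learning in MDPs.** The state space is known, finite but arbitrarily large, and split into layers $\mathcal S_1=\{s_1\},\dots,\mathcal S_H$. There are $A\ge2$ actions. An unknown transition kernel leads from each layer to the next.

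Before play, an adversary fixes a loss distribution with mean $\ell_k(s,a)$ for each episode $k$ and pair $(s,a)$. In episode $k$ the agent runs a Markov policy $\pi_k$. She sees its trajectory and an independent loss draw at each visited pair. The absolute losses along any path sum to at most $1$; losses in $[0,1]$ fit this after division by $H$.

Let $V_k^\pi$ and $Q_k^\pi$ be the value functions under $\ell_k$, and let $\pi^*$ minimize $\sum_kV_k^\pi(s_1)$. The regret is
$$\mathcal R_K=\mathbb E\sum_{k=1}^K\big(V_k^{\pi_k}(s_1)-V_k^{\pi^*}(s_1)\big).$$

We use two standard facts. The first is the performance difference lemma (Kakade and Langford, 2002): for any loss function,
$$V^\pi(s_1)-V^{\sigma}(s_1)=\sum_{h}\mathbb E_{s_h\sim\sigma}\big\langle\pi(\cdot|s_h)-\sigma(\cdot|s_h),\,Q^\pi(s_h,\cdot)\big\rangle.\tag{1}$$
The second concerns Hedge, $x_t(a)\propto\exp(-\eta\sum_{\tau<t}c_\tau(a))$. If $\eta c_t(a)\ge-1$ always, then for every distribution $y$ (see Dai et al., 2023, Lemma C.1),
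$$\sum_t\langle x_t-y,c_t\rangle\le\frac{\log A}\eta+\eta\sum_t\langle x_t,c_t^2\rangle.\tag{2}$$

### 2.1 $\mathcal F$-Q MDPs and Simulators

The agent knows a finite set $\mathcal X$, a feature $\phi(s,a)\in\mathcal X$ for each pair, and a class $\mathcal F\subseteq[-1,1]^{\mathcal X}$. We call $\mathcal F$ *symmetric* if $\mathcal F=-\mathcal F$, and write $\bar{\mathcal F}=\mathrm{conv}(\mathcal F\cup-\mathcal F)$.

**Definition 2.1.** In an *$\mathcal F$-Q MDP*, for every episode $k$, layer $h$ and randomized Markov policy $\pi$, some $f\in\mathcal F$ satisfies $Q_k^\pi=f\circ\phi$ on layer $h$.

**Definition 2.2.** A *simulator* returns a sample of the next state from any requested pair. It reveals no losses, and calls to it are free.

For linear $\mathcal F$, this is the setting of Dai et al. (2023).

### 2.2 The Span Dimension

**Definition 2.3.** A list $y_1,\dots,y_n\in\mathcal X$ *$\gamma$-spans* $x$ if there are weights with $\|w\|_2\le1$ such that
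$$\Big|f(x)-\sum_jw_jf(y_j)\Big|\le\gamma\quad\text{for all }f\in\mathcal F.\tag{3}$$
The *span dimension* $d(\gamma)$ is the greatest length of a list in which no entry is $\gamma$-spanned by the others. If that length is zero, we set $d(\gamma)=1$.

Inequality (3) extends to $\bar{\mathcal F}$, and $d$ is nonincreasing.

**Lemma 2.4.** If $x,y_1,\dots,y_n$ are i.i.d., then $y_1,\dots,y_n$ fail to $\gamma$-span $x$ with probability at most $d(\gamma)/(n+1)$.

*Proof.* The entries not spanned by the other $n$ form a list as in Definition 2.3, so there are at most $d(\gamma)$ of them. The claim follows by exchangeability. ∎

**Examples.**

- *Linear classes.* In dimension $m$ we have $d(0)<2m$, by Lemma A.1.
- *Misspecification.* Adding all functions within $\zeta$ of $\mathcal F$ keeps the dimension at most $d(\gamma)$ at resolution $\gamma+(1+\sqrt{d(\gamma)})\zeta$. This is because weights on $d(\gamma)$ points have $\|w\|_1\le\sqrt{d(\gamma)}$.
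- *Smooth classes.* A $\nu$-Hölder ball on $[0,1]^m$ has $d(\gamma)=O(\gamma^{-m/\nu})$. To see this, apply the first two examples to Taylor polynomials on cubes of side $\Theta(\gamma^{1/\nu})$.

Our bounds depend on $\mathcal X$ only through $\log|\mathcal X|$. By the second example, a continuous feature space can be replaced by a fine net.

## 3 The Baseline: Regret with a Simulator

With a simulator, the agent can place her real trajectory among simulated ones and use the weights of Definition 2.3 in place of an inverse covariance matrix. The bonus argument of Luo et al. (2021) and Dai et al. (2023) then applies to any class.

**Theorem 3.1.** Let $\gamma\in(0,1]$.

(a) With a simulator, some algorithm ensures $\mathcal R_K\le\tilde O(H^2\sqrt{d(\gamma)K})+2H\gamma K$ in every $\mathcal F$-Q MDP.

(b) Suppose $\mathcal F$ is symmetric and $d(\gamma)\ge96$. Then every algorithm has $\mathcal R_K\ge\frac1{28}\min\{\gamma K,\sqrt{d(\gamma)K}\}$ on some $\mathcal F$-Q MDP with $H=1$ and $A\le d(\gamma)$.

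The proof is in Appendix B. If $d(\gamma)\le\gamma^{-p}$, taking $\gamma=K^{-1/(p+2)}$ gives regret $\tilde O(H^2K^{1-1/(p+2)})$.

## 4 Removing the Simulator via Audited Exploration

The algorithm first explores while ignoring losses, and then runs policy optimization using the exploration policies it found. Fix a parameter $\alpha\in(0,1/2]$ and a default action $a_0$. Let $\pi_0$ always play $a_0$. A deterministic policy $\pi$ *deviates* on the set $Z_\pi=\{s:\pi(s)\ne a_0\}$.

For a function $v$ on states and $s\in\mathcal S_h$, define
$$J(\pi,v)=\mathbb E^\pi\sum_{h=1}^Hv(s_h),\qquad Gv(s,a)=\mathbb E\Big[\sum_{h'>h}v(s_{h'})\,\Big|\,s,a,\text{ then }\pi_0\Big],$$
$$D_\pi v(s)=Gv(s,\pi(s))-Gv(s,a_0).$$
If $s'$ is the next state, then $Gv(s,a)=\mathbb E[(v-D_\pi v)(s')+Gv(s',\pi(s'))]$. Unrolling this gives
$$Gv(s,a)=\mathbb E\Big[\sum_{h'>h}(v-D_\pi v)(s_{h'})\,\Big|\,s,a,\text{ then }\pi\Big],\qquad J(\pi_0,v)=J(\pi,v-D_\pi v).\tag{4}$$

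Let $\kappa=2H/\alpha$. We call $\pi$ *sound* if, for every $v$ with $|v|\le1$ that vanishes outside $Z_\pi$, the function $Gv$ has the form $\kappa f\circ\phi$ with $f\in\bar{\mathcal F}$ on each layer.

**Lemma 4.1.** The agent can construct a set $\Pi_0$ of deterministic policies with $\log|\Pi_0|=\tilde O(Hd(\alpha/2)\log(2|\mathcal X|))$ and the following property. In every $\mathcal F$-Q MDP, some sound $\pi^\circ\in\Pi_0$ has total expected loss at most $5H\alpha K$ above that of $\pi^*$.

It therefore suffices to explore the places where $\pi^\circ$ deviates. We say that a distribution $\mu$ on $\mathcal X$ *$(\gamma,n)$-supports* $x$ if $n$ independent draws $\gamma$-span $x$ with probability at least $1/4$.

**Lemma 4.2.**

(a) From $O(n\log(2|\mathcal X|/\delta))$ draws one can compute a set $C$ such that, with probability at least $1-\delta$, all its points are supported and $\mu(\mathcal X\setminus C)\le2d(\gamma)/n$.

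(b) If $x$ is supported and $f\in\bar{\mathcal F}$, then $|f(x)|\le\gamma+2\sqrt{n\,\mathbb E_\mu f^2}$.

(c) Draw $r$ lists of length $n$. Let $w(x)\in\mathbb R^{rn}$ average the weight vectors of the lists that span $x$, with $w(x)=0$ if none does. If at least $r/8$ lists span $x$, then $w(x)$ satisfies (3), $\|w(x)\|_2^2\le8/r$ and $\|w(x)\|_1\le\sqrt n$. For supported $x$, this happens with probability at least $1-e^{-r/32}$.

By Lemma 2.4, a uniform mixture of candidate policies supports most of what a typical candidate visits. We would like to retire those candidates and repeat with the rest. There are too many to run, so they must be recognized by off-policy evaluation, which is reliable only for sound policies. An unsound candidate may falsely predict that it reaches unexplored states, and running it appears to refute only that one candidate.

The audit obtains more from such a failure. It ignores deviations at states where less than a $\beta$ fraction of the candidates deviate. A function on the remaining states is an average of bounded pieces, one supported on the deviation set of each candidate. The prediction error is linear in the function. So if the whole function has a large error, many pieces have a noticeable error, and each such piece refutes its own candidate.

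**Exploration Algorithm.** Set
$$\gamma_1=\frac\alpha\kappa,\quad n_1=\Big\lceil\frac{d(\gamma_1)}\alpha\Big\rceil,\quad\beta=\frac{\alpha^2}{40H^3n_1},\quad\xi=\frac{\alpha\beta}{16H},\quad\gamma_2=\frac\xi{8H\kappa},\quad n_2=\Big\lceil\frac{d(\gamma_2)}\alpha\Big\rceil,$$
$$M=16H^3\sqrt{n_2},\qquad N=\Big\lceil\frac{2M(1+\log|\Pi_0|)}{\alpha\beta}\Big\rceil,\qquad r=\Theta\Big(\frac{H^4}{\xi^2}\log\frac{NH|\mathcal X||\Pi_0|}\alpha\Big).$$

---

**Algorithm 1: Audited Exploration**

Start with $\Pi=\Pi_0$. Repeat the following round until $\Pi$ is empty, at most $N$ times. Every step uses fresh episodes.

1. **Prune.** Let $\rho(s)$ be the fraction of $\pi\in\Pi$ with $s\in Z_\pi$. Let $R_\pi=\{s\in Z_\pi:\rho(s)<\beta\}$. Let $\pi^-$ play $a_0$ on $R_\pi$ and follow $\pi$ elsewhere.

2. **Sample.** *Sampler $h$* draws $\pi$ uniformly from $\Pi$ and follows $\pi^-$ to layer $h$. There it plays $\pi^-(s_h)$ or $a_0$ with equal probability, and afterwards it follows $\pi_0$. Let $\mu_h$ denote the law of its layer-$h$ pair, and also of that pair's feature. Let $C_h$ be the intersection of the sets from Lemma 4.2(a) for $(\gamma_1,n_1)$ and $(\gamma_2,n_2)$.

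3. **Truncate.** Let $U_\pi$ consist of the states $s\in Z_\pi\setminus R_\pi$ for which $\phi(s,\pi(s))$ or $\phi(s,a_0)$ lies outside $C_h$, where $s\in\mathcal S_h$. Let $\pi'$ play $a_0$ on $R_\pi\cup U_\pi$ and follow $\pi$ elsewhere.

4. **Evaluate.** For each $h$, draw $rn_2$ trajectories $(s_{j,h'})$ from sampler $h$. Using the weights of Lemma 4.2(c) at resolution $\gamma_2$, define on layer $h$
$$\hat Gv(s,a)=\sum_jw_j(\phi(s,a))\sum_{h'>h}v(s_{j,h'}),\qquad\hat D_{\pi'}v(s)=\hat Gv(s,\pi'(s))-\hat Gv(s,a_0).$$
Solve $v_\pi=1_{U_\pi}+\hat D_{\pi'}v_\pi$ backward over the layers. *Discard* $\pi$ if $\|v_\pi\|_\infty>4H$.

5. **Retire.** For every $\pi$, estimate $m(\pi)=J(\pi_0,1_{R_\pi})+\sum_h\mathbb E_{\mu_h}G1_{R_\pi}$ to within $H^2\beta$. For undiscarded $\pi$, estimate $J(\pi_0,v_\pi)$ to within $\alpha$. If the latter estimate exceeds $18H^2\alpha$, call $\pi$ a *suspect*. Otherwise, *retire* $\pi$ if the former estimate is at most $9H^2\beta$.

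6. **Audit.** If there are suspects, define for every suspect $\pi$ and every $\sigma\in\Pi$
$$v_{\pi,\sigma}=\frac{\beta\,v_\pi1_{Z_\sigma}}\rho,\qquad\Lambda_\pi(v)=J(\pi_0,v)-J(\pi',v-\hat D_{\pi'}v),$$
with $0/0=0$. Let $T(\sigma)$ be the average of $\Lambda_\pi(v_{\pi,\sigma})$ over suspects. Estimate it to within $\alpha\beta/8$, and *refute* $\sigma$ if the estimate exceeds $\alpha\beta/4$.

7. Remove the discarded, retired and refuted policies from $\Pi$.

**Output:** the samplers of all rounds.

---

Call a state $s\in Z_{\pi^\circ}\cap\mathcal S_h$ *missed* if $\phi(s,\pi^\circ(s))$ or $\phi(s,a_0)$ is not $(\gamma_1,n_1)$-supported by any output sampler for layer $h$.

**Lemma 4.3.** Algorithm 1 uses $\mathrm{poly}(H,1/\alpha,d(\gamma_2),\log|\mathcal X|)$ episodes. With probability at least $1-\alpha$, its output is such that $\pi^\circ$ visits a missed state with probability at most $23H^2\alpha$.

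*Proof Sketch.* At the coarse resolution $\gamma_1$, Lemma 4.2(b) shows that a sound policy with small $m(\pi)$ seldom reaches its pruned states. This determines $\beta\approx1/d(\gamma_1)$. The audit shrinks errors by the factor $\beta$, so detecting them takes the finer resolution $\gamma_2$. Every round removes an inverse-polynomial fraction of the candidates, and $\pi^\circ$ can leave only by retiring. ∎

The second phase runs Hedge at every state on estimated advantages over $a_0$. It assigns the worst possible advantage to actions it cannot estimate. Appendix C gives this phase and the full proofs.

**Theorem 4.4.** There are absolute constants $c_0,C_0>0$ such that the following holds. For $\varepsilon\in(0,1/2]$, let
$$\gamma=\frac{c_0\varepsilon^2}{H^7},\qquad\gamma'=\frac{c_0\varepsilon^5}{H^{21}d(\gamma)},\qquad L=\frac{H\log_2(A|\mathcal X|)}\varepsilon.$$
If $K\ge\min\{(L\,d(\gamma'))^{C_0},\,(L\,d(\gamma))^{C_0H}\}$, then an algorithm without a simulator ensures $\mathcal R_K\le\varepsilon K$ in every $\mathcal F$-Q MDP.

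**Corollary 4.5.** Let $B,p\ge1$.

(a) Suppose $d(\gamma)\le B\gamma^{-p}$ for all $\gamma\le1$. Then for an absolute constant $c>0$, an algorithm without a simulator ensures
$$\mathcal R_K=O\big(BH\log(A|\mathcal X|)\cdot K^{1-c/(p\min\{p,H\})}\big).$$

(b) Suppose $\mathcal F$ is symmetric and that, for every $\varepsilon$ and every feature map with $H=1$, average regret $\varepsilon$ is attainable in at most $B\varepsilon^{-p}$ episodes. Then in every $\mathcal F$-Q MDP it is attainable without a simulator in $(BL)^{O(p^2)}$ episodes.

## 5 A Matching Lower Bound via Hidden Curves

With a simulator, the class matters only at resolution about $\varepsilon/H$. We now show that the much finer resolution in Theorem 4.4 is needed.

**Theorem 5.1.** Both statements hold with symmetric classes and with losses that are noiseless and identical in all episodes.

(a) Let $p,H\ge2$ be integers and let $K$ be sufficiently large. There is a class with $d(\gamma)\le\gamma^{-p}$ for all $\gamma\le1$ and $\log(A|\mathcal X|)=O(p\log K)$, such that every algorithm without a simulator has
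$$\mathcal R_K=\Omega\big(K^{1-4/(p\min\{p,H-1\})}\big)$$
on some $\mathcal F$-Q MDP.

(b) For every $H\ge3$ and $\varepsilon\in(0,1)$, there is a class for which a simulator gives $\mathcal R_K\le\varepsilon K$ once $K\ge\mathrm{poly}(H/\varepsilon)$. Without a simulator, the worst-case regret is at least $K/2$ for all $K\le2^{H-3}$.

For example, $p=6$ and $H=7$ give $\tilde O(K^{7/8})$ with a simulator and $\Omega(K^{8/9})$ without.

*Proof Sketch.* States are points of a finite plane, and actions are low-degree curves through the current point. Playing a curve moves the agent to a random point on it. Every curve except one hidden curve also terminates her with high probability. To see any loss, she must guess that curve or survive $H-1$ such steps.

Each Q-function is a damped linear function plus a spike at the hidden curve. A class of spikes alone would have huge dimension. Here the spike can be predicted by undoing the damping, and this makes only a small error at the other curves, because they barely meet the hidden one. The dimension is thus small down to the resolution set by the overlap of two curves. The full proof is in Appendix D. ∎

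**Remark 5.2.** The hard instances have many actions, so the theorem concerns the regime of Dai et al. (2023), in which only $\log A$ is affordable. The separation does not rely on unlimited simulation if the simulator also reports these fixed losses. In that case the number of calls needed is at most the number of states in a layer (Appendix D).

## 6 Conclusion

For symmetric classes containing all Q-functions, polynomial learnability is the same for bandits, for MDPs with a simulator, and for MDPs without one. The rates differ. Losing the simulator raises the worst-case exponent of $1/\varepsilon$ in the sample complexity from $p+2$ to $\Theta(p\min\{p,H\})$.

We have not determined the constant in this exponent. It also remains to decide whether a gap occurs for standard kernel classes, and whether the audit can be made oracle-efficient.

## References

- Awerbuch, B. and Kleinberg, R. Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches. STOC, 2004.
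- Dai, Y., Luo, H., Wei, C.-Y., and Zimmert, J. Refined regret for adversarial MDPs with linear function approximation. ICML, 2023.
- Du, S., Kakade, S., Wang, R., and Yang, L. Is a good representation sufficient for sample efficient reinforcement learning? ICLR, 2020.
- Foster, D., Rakhlin, A., Simchi-Levi, D., and Xu, Y. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. COLT, 2021.
- Foster, D., Rakhlin, A., Sekhari, A., and Sridharan, K. On the complexity of adversarial decision making. NeurIPS, 2022.
- Hanneke, S. and Wang, K. A complete characterization of learnability for adversarial noisy bandits. arXiv:2605.09200, 2026.
- Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. ICML, 2002.
- Kulkarni, A., Nguyen, K., Chang, W., and Dai, Y. Introducing feedback delays to non-delayed adversarial MDPs: Optimal $\sqrt S$ and $\sqrt K$ dependencies in tabular and linear AMDPs. arXiv:2611.17214, 2026.
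- Lattimore, T., Szepesvári, C., and Weisz, G. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.
- Liu, H., Wei, C.-Y., and Zimmert, J. Towards optimal regret in adversarial linear MDPs with bandit feedback. ICLR, 2024.
- Liu, H., Wei, C.-Y., and Zhou, H. A computationally efficient and rate-optimal algorithm for adversarial linear MDPs with (aggregate) bandit feedback. arXiv:2610.30801, 2026.
- Luo, H., Wei, C.-Y., and Lee, C.-W. Policy optimization in adversarial MDPs: Improved exploration via dilated bonuses. NeurIPS, 2021.
- Mhammedi, Z. Sample and oracle efficient reinforcement learning for MDPs with linearly-realizable value functions. arXiv:2409.04840, 2024.
- Nisan, N. and Wigderson, A. Hardness vs randomness. JCSS, 1994.
- Wang, Y., Wang, R., and Kakade, S. An exponential lower bound for linearly realizable MDPs with constant suboptimality gap. NeurIPS, 2021.
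- Weisz, G., György, A., and Szepesvári, C. Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. NeurIPS, 2023.

# Supplementary Materials

## A Auxiliary Lemmas

**Lemma A.1.** Among $n\ge2m$ vectors in $\mathbb R^m$, one is a linear combination of the others with coefficients satisfying $\|u\|_2^2\le2m/n$.

*Proof.* Let $P$ be the orthogonal projection onto the column space of the matrix with rows $z_1,\dots,z_n$. Then $z_i=\sum_jP_{ij}z_j$ and $\sum_jP_{ij}^2=P_{ii}$. Some $i$ has $P_{ii}\le m/n\le1/2$. The coefficients $u_j=P_{ij}/(1-P_{ii})$ for $j\ne i$ have squared norm $P_{ii}/(1-P_{ii})\le2m/n$. ∎

**Lemma A.2.** For $\gamma\le1$, the class $\bar{\mathcal F}$ has a $2\gamma$-net in the supremum norm of size at most $(3\sqrt m/\gamma)^m$, where $m=2d(\gamma)(\lfloor\log_2|\mathcal X|\rfloor+1)$.

*Proof.* Apply Lemma 2.4 to the uniform distribution on any subset of $\mathcal X$. Some list of length $2d(\gamma)$ then spans at least half of that subset. Repeating on the unspanned points gives a list of length $m$ that spans every $x$, with weights $w(x)$.

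Round the values of $f$ on this list toward zero, to multiples of $\gamma/\sqrt m$. The resulting vector $\theta$ satisfies $|f(x)-\langle w(x),\theta\rangle|\le2\gamma$ for every $x$. ∎

**Proof of Lemma 4.2.** (a) Let $q(x)$ be the probability that $n$ draws span $x$. Estimate every $q(x)$ to within $1/8$, and keep the points whose estimate is at least $3/8$. Kept points have $q\ge1/4$, and the others have $q<1/2$. By Lemma 2.4 and Markov's inequality, $\mu(q<1/2)\le2d(\gamma)/n$.

(b) Conditionally on spanning $x$, the mean of $\sum_jf(y_j)^2$ is at most $4n\,\mathbb E_\mu f^2$. Apply (3) and Cauchy–Schwarz to a spanning list that meets this bound.

(c) The weight vectors of different lists have disjoint supports. Each has $\ell_2$ norm at most $1$ and $\ell_1$ norm at most $\sqrt n$. This gives the norm bounds, and the probability bound is Hoeffding's inequality. ∎

## B Omitted Proofs in Section 3 (Regret with a Simulator)

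### B.1 Upper Bound

Let $d=d(\gamma)$, $n=3H\lceil\sqrt{dK}\rceil$ and $\eta=1/(2n)$. In episode $k$, run $\pi_k$ and simulate $n-1$ more trajectories of it. Let $y_1,\dots,y_n$ be their features in layer $h$, with $y_1$ from the real trajectory. Let $Y$ be the real loss from layer $h$ onward.

Consider a pair $(s,a)$ in layer $h$. If the list spans its feature, let $w$ be the unique weight vector of least norm and put $u_k(s,a)=\|w\|_2^2$. Otherwise put $w=0$ and $u_k(s,a)=1$. Define
$$\hat Q_k(s,a)=nw_1Y,\qquad b_k(s,a)=u_k(s,a)+2\langle\pi_k(\cdot|s),u_k(s,\cdot)\rangle\in[0,3].$$
Let $\hat B_k(s,a)$ be the sum of $b_k$ along an independent simulated trajectory that starts with $(s,a)$ and follows $\pi_k$. At every state, run Hedge on $\hat Q_k-\hat B_k$. These losses have magnitude at most $n+3H\le1/\eta$.

Write $\mathbb E_k$ for expectation given the earlier episodes, $\bar u_k=\mathbb E_ku_k$ and $\bar b_k=\mathbb E_kb_k$. Let $Q_k^{\pi_k}=f\circ\phi$ on layer $h$. The $y_j$ are exchangeable, and permuting them permutes $w$. Hence $\mathbb E_k\hat Q_k=\mathbb E_k\sum_jw_jf(y_j)$, and
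$$|\mathbb E_k\hat Q_k-Q_k^{\pi_k}|\le\gamma+\bar u_k,\qquad\mathbb E_k\hat Q_k^2\le n\bar u_k.$$
Also, $B_k=\mathbb E_k\hat B_k$ is the Q-function of $\pi_k$ for the loss $\bar b_k$. By (2), at every state,
$$\mathbb E\sum_k\langle\pi_k-\pi^*,Q_k^{\pi_k}-B_k\rangle\le2n\log A+\frac{9H^2K}n+2\gamma K+\mathbb E\sum_k\langle\pi^*,\bar b_k\rangle.$$
Apply (1) to the losses $\ell_k-\bar b_k$. The bonus collected by $\pi^*$ cancels, leaving
$$\mathcal R_K\le H\Big(2n\log A+\frac{9H^2K}n+2\gamma K\Big)+3\,\mathbb E\sum_{k,h}\mathbb E_{(s_h,a_h)\sim\pi_k}\bar u_k(s_h,a_h).$$

To bound the last term, take a fresh pair from $\pi_k$ and form $j\le n$ disjoint groups of $\lfloor n/j\rfloor$ list entries. By Lemma 2.4 and Markov's inequality, at least half of the groups span the fresh feature, except with probability $2dj/n$. Averaging their weights then gives $u_k\le2/j$.

Thus $\Pr(u_k>z)\le6d/(nz)$ for $z\in[2/n,1]$. Integrating, the mean of $u_k$ is at most $(2+6d\log n)/n$. Substituting $n$ proves (a). ∎

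### B.2 Lower Bound

Let $x_1,\dots,x_d$ be a list attaining $d=d(\gamma)$. By the minimax theorem, for each $i$ some $f_i\in\bar{\mathcal F}$ has
$$f_i(x_i)>\gamma+\Big(\sum_{j\ne i}f_i(x_j)^2\Big)^{1/2}.$$
Let $\Delta=\min\{\gamma/2,\sqrt{d/K}/14\}$. Scale $f_i$ down so that $f_i(x_i)=\Delta$. Then $\sum_{j\ne i}f_i(x_j)^2\le\Delta^2$. At least $d/2$ indices $j$ therefore satisfy $\sum_if_i(x_j)^2\le3\Delta^2$. Use them as the action set $I$.

In instance $i\in I$, the adversary draws its loss functions i.i.d. from $\mathcal F$ with mean $-f_i$, which symmetry allows. The observed losses are $\pm1$. Compare this with the instance in which all means are zero.

A play of action $j$ contributes at most $f_i(x_j)^2$ to the KL divergence from the zero instance to instance $i$. By Pinsker's inequality, the total variation distance averaged over $i$ is at most $\sqrt{3\Delta^2K/d}\le1/8$.

The statistic $K^{-1}\sum_kf_i(x_{a_k})$ lies in $[-\Delta,\Delta]$. Under the zero instance, its mean averaged over $i$ is at most $\Delta\sqrt{6/d}\le\Delta/4$, by Cauchy–Schwarz. So for some $i$, its mean under instance $i$ is at most $\Delta/2$. The regret against action $i$ is then at least $\Delta K/2$. ∎

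## C Omitted Proofs in Section 4 (Simulator-Free Algorithm)

### C.1 A Sound Comparator

*Proof of Lemma 4.1.* Take an $\alpha$-net of $\bar{\mathcal F}$ from Lemma A.2. Each choice of net elements $g_1,\dots,g_H$ defines a policy as follows. At $s\in\mathcal S_h$, it plays the first minimizer of $g_h(\phi(s,\cdot))$ if this improves on $a_0$ by at least $3\alpha$. Otherwise it plays $a_0$. Let $\Pi_0$ be the set of these policies.

Let $\bar Q^\pi=K^{-1}\sum_kQ_k^\pi$. On every layer it is represented by an element of $\bar{\mathcal F}$. Build $\pi^\circ$ backward, choosing $g_h$ within $\alpha$ of $\bar Q^{\pi^\circ}$ on layer $h$. This is well defined because that function depends only on the policy in later layers.

At every state, $\pi^\circ$ is within $5\alpha$ of minimizing $\bar Q^{\pi^\circ}$, so (1) gives the claimed loss. Moreover, on $Z_{\pi^\circ}$,
$$\mathrm{gap}(s):=\bar Q^{\pi^\circ}(s,a_0)-\bar Q^{\pi^\circ}(s,\pi^\circ(s))\ge\alpha.$$

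For soundness, fix a layer $h'$ and a function $u$ with values in $[0,1]$ supported on $Z_{\pi^\circ}\cap\mathcal S_{h'}$. Let $\sigma_u$ play $a_0$ before layer $h'$ and follow $\pi^\circ$ after it. In layer $h'$, it plays $\pi^\circ(s)$ with probability $\alpha u(s)/\mathrm{gap}(s)$ at $s\in Z_{\pi^\circ}$, and plays $a_0$ otherwise. Its average value at a state of layer $h'$ is $\bar Q^{\pi^\circ}(s,a_0)-\alpha u(s)$.

Let $u_+$ and $u_-$ be the positive and negative parts of $v1_{\mathcal S_{h'}}$. On all earlier layers,
$$\bar Q^{\sigma_{u_-}}-\bar Q^{\sigma_{u_+}}=\alpha\,G(v1_{\mathcal S_{h'}}).$$
The left side is represented in $2\bar{\mathcal F}$. Summing over $h'$ proves soundness with $\kappa=2H/\alpha$. ∎

### C.2 Analysis of the Exploration Phase

*Proof of Lemma 4.3.* The adversary is oblivious, so $\pi^\circ$ is fixed before play.

**The good event.** With probability at least $1-\alpha$, the following hold in every round.

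- **(E1)** The sets in Step 2 satisfy Lemma 4.2(a). The weights in Step 4 satisfy the conclusions of Lemma 4.2(c) on all of $C_h$.
- **(E2)** The estimates in Steps 5 and 6 have their stated accuracies.
- **(E3)** Let $v$ be $v_{\pi^\circ}$, or $\beta v_\pi1_{Z_{\pi^\circ}}/\rho$ for some $\pi\in\Pi$, in a round with $\pi^\circ\in\Pi$. If $|v|\le4H$ on the layers after $h$, then $|\hat Gv-Gv|\le\xi$ at all layer-$h$ pairs with features in $C_h$.

Event (E1) follows from Lemma 4.2 and a union bound.

For (E2), each quantity is the mean of a bounded statistic that can be computed for all candidates from the same episodes. For $m(\pi)$, use one trajectory from each sampler and one from $\pi_0$. For $J(\pi_0,v_\pi)$, use a trajectory of $\pi_0$. For $T(\sigma)$, draw a uniform suspect $\pi$ and run $\pi_0$ and $\pi'$ once each.

The last statistic is bounded by $M$. Indeed, $\rho\ge\beta$ on the support of $v_\pi$, so $|v_{\pi,\sigma}|\le4H$, and $|\hat D_{\pi'}v_{\pi,\sigma}|\le8H^2\sqrt{n_2}$. Hoeffding's inequality and a union bound over $\Pi_0$ give (E2) with polynomially many episodes.

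For (E3), the values of $v$ after layer $h$ use only the Step 4 data of later samplers. Condition on Steps 1–3, on those data, and on the layer-$h$ pairs drawn by sampler $h$. The sums $\sum_{h'>h}v(s_{j,h'})$ are then independent, are bounded by $4H^2$, and have means given by $Gv$.

The function $v$ is supported on $Z_{\pi^\circ}$. Soundness and (3) therefore bound the bias of $\hat Gv$ by $4H\kappa\gamma_2=\xi/2$. Since $\|w\|_2^2\le8/r$, Hoeffding's inequality bounds the noise by $16H^2\sqrt{\log(2/\delta)/r}$ with probability $1-\delta$. Our choice of $r$ makes this at most $\xi/2$ after a union bound over rounds, layers, features and $\pi$.

All sample sizes and $N$ are polynomial in the stated parameters. We now assume the good event.

**Every round makes progress.** At any fixed state, less than a $\beta$ fraction of the candidates have that state in $R_\pi$. So the average of $m(\pi)$ is at most $(H+1)H\beta\le2H^2\beta$. At least three quarters of the candidates thus have an estimate of $m(\pi)$ of at most $9H^2\beta$.

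Next, $\mu_h(\mathcal X\setminus C_h)\le4\alpha$. For uniform $\pi$, the policy $\pi^-$ therefore visits $U_\pi$ with probability at most $8H\alpha$. The policies $\pi^-$ and $\pi'$ agree until that visit, so
$$\mathbb E_{\pi\sim\Pi}\,J(\pi',1_{U_\pi})\le8H^2\alpha.\tag{5}$$

Suppose that fewer than a quarter of the candidates are discarded or retired. Then at least half are suspects. The definition of $v_\pi$ gives
$$\Lambda_\pi(v_\pi)=J(\pi_0,v_\pi)-J(\pi',1_{U_\pi}).\tag{6}$$
By (5), the average of (6) over suspects is at least $18H^2\alpha-\alpha-16H^2\alpha\ge\alpha$.

The functional $\Lambda_\pi$ is linear, and the average of $v_{\pi,\sigma}$ over $\sigma\in\Pi$ is $\beta v_\pi$. Hence the average of $T(\sigma)$ is at least $\alpha\beta$. Since $T\le M$, at least an $\alpha\beta/(2M)$ fraction of the candidates have $T(\sigma)\ge\alpha\beta/2$. All of these are refuted.

In either case, the round removes at least an $\alpha\beta/(2M)$ fraction of $\Pi$. So $\Pi$ is empty after at most $N$ rounds.

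**The comparator is never discarded.** Write $\pi=\pi^\circ$ and $v=v_\pi$. Suppose that $|v|\le4H$ after layer $h$. By (E3),
$$|v-D_{\pi'}v-1_{U_\pi}|\le2\xi\quad\text{on layers }h,\dots,H.$$
The first identity in (4) gives $|Gv|\le(H-1)(1+2\xi)$ on layer $h$. Therefore $|v|\le1+2\xi+2(H-1)(1+2\xi)\le4H$ on layer $h$. Backward induction proves the claim.

**The comparator is never refuted.** By the second identity in (4),
$$\Lambda_\pi(v)=J(\pi',\hat D_{\pi'}v-D_{\pi'}v).\tag{7}$$
Every $\pi'$ deviates only where both features lie in $C_h$. So (E3) gives $|\Lambda_\pi(v_{\pi,\pi^\circ})|\le2H\xi=\alpha\beta/8$ for every suspect $\pi$. The estimate of $T(\pi^\circ)$ is thus at most $\alpha\beta/4$.

**Retirement implies coverage.** It follows that $\pi=\pi^\circ$ retires in some round. In that round, (6), (7) and (E3) give
$$J(\pi',1_{U_\pi})\le18H^2\alpha+\alpha+2H\xi\le20H^2\alpha.$$
We also have $m(\pi)\le10H^2\beta$ and $0\le G1_{R_\pi}\le H$. By soundness and Lemma 4.2(b), at pairs with features in $C_h$,
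$$G1_{R_\pi}\le\kappa\gamma_1+2\sqrt{n_1H\,m(\pi)}\le2\alpha.$$
Then (4) gives
$$J(\pi',1_{R_\pi})=J(\pi_0,1_{R_\pi})+J(\pi',D_{\pi'}1_{R_\pi})\le m(\pi)+2H\alpha\le3H\alpha.\tag{8}$$
The policies $\pi$ and $\pi'$ agree until the first visit to $R_\pi\cup U_\pi$, and this set contains every missed state. The probability of such a visit is at most $23H^2\alpha$. ∎

### C.3 Exploration for Short Horizons

**Lemma C.1.** Let $d=d(\gamma_1)$ and $b=\lceil40H^3d/\alpha^2\rceil$. The guarantee of Lemma 4.3, with $b^H$ in place of $n_1$ in the definition of a missed state, is attainable in $\mathrm{poly}(b^H,\log|\mathcal X|)$ episodes.

*Proof.* We again work in rounds, starting from $\Pi=\Pi_0$. Sampler $0$ is $\pi_0$. Sampler $h$ picks $g\in\{0,\dots,h-1\}$ uniformly and follows sampler $g$ to layer $h$. It then draws a fresh $\pi\in\Pi$, plays $\pi(s_h)$ or $a_0$ with equal probability, and follows $\pi_0$ afterwards.

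Obtain $C_h$ from Lemma 4.2(a) with parameters $(\gamma_1,b^h)$. Define $U_\pi$ and $\pi'$ as in Step 3, with $R_\pi=\emptyset$. Let $m_{g,h}(\pi)$ be the probability that sampler $g$ visits $U_\pi$ in layer $h$, and put
$$m(\pi)=\sum_hb^{h-1}\sum_{g<h}m_{g,h}(\pi).$$
The average over $\pi$ of $\sum_{g<h}m_{g,h}(\pi)$ is at most $2H\mu_h(\mathcal X\setminus C_h)\le4Hd/b^h$. So the average of $m(\pi)$ is at most $4H^2d/b$.

Estimate every $m(\pi)$ to within $H^2d/b$, and retire the policies whose estimate is at most $9H^2d/b$. This retires at least half of $\Pi$. Hence $\pi^\circ$ retires within $1+\log_2|\Pi_0|$ rounds. Hoeffding's inequality gives the stated episode count with total failure probability $\alpha$.

When $\pi=\pi^\circ$ retires, $Hm(\pi)\le\alpha^2/4$. Also $b^g\,\mathbb E_{\mu_g}G1_{U_\pi}\le m(\pi)$ for every layer $g$. By soundness and Lemma 4.2(b), $G1_{U_\pi}\le2\alpha$ at pairs with features in $C_g$. The calculation in (8) then gives $J(\pi',1_{U_\pi})\le3H\alpha$. ∎

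### C.4 Proof of Main Theorem

*Proof of Theorem 4.4.* Run either exploration procedure. Let $K_0$ bound its number of episodes, and hence its number of samplers. Let $n$ be the associated list length, $n_1$ or $b^H$.

**The second phase.** We use blocks with randomly placed probes, as in Awerbuch and Kleinberg (2004). Set
$$r'=\lceil32\alpha^{-2}\log(2H|\mathcal X|/\alpha)\rceil,\qquad P=K_0r'n,\qquad W=\lceil P^2/\alpha\rceil.$$
Divide the remaining episodes into blocks of length $W$. In block $i$ the agent plays a policy $\sigma_i$, except during probes.

There are $r'n$ probes for each sampler. A probe for a layer-$h$ sampler follows it through layer $h$ and follows $\sigma_i$ afterwards. It records its layer-$h$ feature and its loss from that layer onward. Each probe is assigned an independent uniform episode of the block. If two assignments collide, all probes in the block are cancelled.

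Group each sampler's probes into $r'$ lists of length $n$. Call a feature *estimable* in layer $h$ if at least $r'/8$ of that layer's lists $\gamma_1$-span it. For such a feature, average the weights of these lists and apply them to the recorded losses. Call the result $\hat Q_i$.

Define $\hat c_i(s,a_0)=0$. For $a\ne a_0$, let $\hat c_i(s,a)$ be $\hat Q_i(s,a)-\hat Q_i(s,a_0)$ clipped to $[-2,2]$ if both features are estimable, and $2$ otherwise. The policies $\sigma_i$ are produced by running Hedge on $\hat c_i$ at each state.

**Accuracy.** Let $\bar Q_i$ be the average of $Q_k^{\sigma_i}$ over block $i$. It is represented in $\bar{\mathcal F}$ on each layer. Put $c_i(s,a)=\bar Q_i(s,a)-\bar Q_i(s,a_0)\in[-2,2]$.

A collision has probability at most $\alpha$. We may therefore analyze the process in which every probe runs independently, and add $\alpha$ to the failure probability. Given their features, the recorded losses in that process are independent, are bounded by $1$, and have means given by $\bar Q_i$.

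By Lemma 4.2(c) and Hoeffding's inequality, the following hold except with total probability $3\alpha$. Every supported feature is estimable, and every estimate has error at most $\gamma_1+\alpha\le2\alpha$. On this event,
$$c_i(s,a)\le\hat c_i(s,a)+4\alpha\quad\text{for all }s,a,$$
$$\hat c_i(s,\pi^\circ(s))\le c_i(s,\pi^\circ(s))+4\alpha+4\cdot1[s\text{ is missed}].$$

**Regret.** By (1), the regret of $\sigma_i$ against $\pi^\circ$ over block $i$ is $W\sum_h\mathbb E_{s_h\sim\pi^\circ}\langle\sigma_i-\pi^\circ,c_i\rangle$. If exploration succeeded, replacing $c_i$ by $\hat c_i$ costs $O(H^3\alpha W)$ in expectation. By (2) with a tuned learning rate, the regret on $\hat c_i$ at each state is $O(\log A+\sqrt{(K/W)\log A})$.

The probes and a possible failure of exploration cost $O(\alpha K)$. Exploration and a final incomplete block cost $O(K_0+W)$. Adding Lemma 4.1,
$$\mathcal R_K=O\big(H^3\alpha K+K_0+HW\log A+H\sqrt{KW\log A}\big).$$

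Take $\alpha$ to be a small constant times $\varepsilon/H^3$. Then $\gamma_1=\Theta(\varepsilon^2/H^7)$ and $\gamma_2=\Theta(\varepsilon^5/(H^{21}d(\gamma_1)))$. For small $c_0$ we have $\gamma\le\gamma_1$ and $\gamma'\le\gamma_2$. Lemmas 4.3 and C.1 now give the two thresholds on $K$. ∎

*Proof of Corollary 4.5.* (a) We have $d(\gamma)\le(BL)^{O(p)}$, hence $1/\gamma'\le(BL)^{O(p)}$ and $d(\gamma')\le(BL)^{O(p^2)}$. So $K\ge(BL)^{O(p\min\{p,H\})}$ suffices. Solve for $\varepsilon$, and use $\mathcal R_K\le2K$ if the solution exceeds $1/2$.

(b) Fix any resolution $\gamma\le1$ and use the hypothesis with $\varepsilon=\gamma/29$. Theorem 3.1(b) forces $d(\gamma)\le\max\{96,B(29/\gamma)^p\}$. The calculation in (a) then applies. ∎

## D Omitted Proofs in Section 5 (Lower Bound)

### D.1 The Construction

Fix a prime $q$, a degree $1\le t<q$, a survival probability $\lambda\in(0,1/2]$ and a scale $\Delta\in(0,1]$. A *curve* is the graph in $\mathbb F_q^2$ of a polynomial of degree at most $t$, as in the designs of Nisan and Wigderson (1994). There are $q^{t+1}$ curves, each with $q$ points. Two distinct curves share at most a fraction $\omega=t/q$ of their points. We write $v(T)$ for the average of a function $v$ over a curve $T$.

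**The class.** Let $\mathcal X$ consist of the curves and a symbol $\bot$. For a curve $S$, let $\mathcal V_S$ be the set of functions $v:\mathbb F_q^2\to[-1,1]$ with $|v|\le\omega$ outside $S$. For $v\in\mathcal V_S$, define
$$f_{S,v}(\bot)=0,\qquad f_{S,v}(S)=v(S),\qquad f_{S,v}(T)=\lambda v(T)\quad(T\ne S).$$
Let $\mathcal F$ be the set of all functions $\Delta f_{S,v}$. It is symmetric. Note that
$$|v(T)|\le2\omega\quad\text{for }v\in\mathcal V_S\text{ and }T\ne S.\tag{9}$$

**The MDP with hidden curve $S$.** Each layer after the first consists of the points of $\mathbb F_q^2$ and a sink. The actions are the curves. All curves are *legal* at $s_1$, and none is legal at a sink. At a point, the legal curves are those through it.

An illegal action has feature $\bot$ and zero loss, and leads to the sink. A legal action $T$ has feature $T$. Before layer $H$ it has zero loss and leads to a uniform point of $T$, with probability $1$ if $T=S$ and with probability $\lambda$ otherwise. The remaining probability goes to the sink. In layer $H$, its loss is $\Delta f_{S,-1_S}(T)$.

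The features do not depend on $S$. The optimal value is $-\Delta$, attained by always playing $S$.

**Lemma D.1.** This is an $\mathcal F$-Q MDP.

*Proof.* Fix $\pi$. The Q-function in layer $H$ is in the class by definition. Suppose that $Q^\pi=\Delta f_{S,v}\circ\phi$ in layer $h+1$, with $v\in\mathcal V_S$. Let $v'$ be $V^\pi/\Delta$ on the points of that layer, so $|v'|\le1$.

At a point outside $S$, the action $S$ is illegal. There (9) gives $|v'|\le2\lambda\omega\le\omega$. So $v'\in\mathcal V_S$, and the transition rule gives $Q^\pi=\Delta f_{S,v'}\circ\phi$ in layer $h$. ∎

**Lemma D.2.** We have $d(\gamma)\le q^{t+1}$ for all $\gamma$, and $d(\gamma)=1$ for $\gamma\ge\Delta$. For $3\omega\Delta\le\gamma\le\Delta$,
$$d(\gamma)\le\frac{18q^2\Delta^2}{\lambda^2\gamma^2}.$$

*Proof.* A list as in Definition 2.3 contains neither $\bot$ nor a repeated entry. For $\gamma\ge\Delta$, zero weights span everything. This proves the first two claims.

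For the third, take at least $18q^2\Delta^2/(\lambda\gamma)^2$ distinct curves $T_j$. By Lemma A.1, some $i$ has $1_{T_i}=\sum_{j\ne i}u_j1_{T_j}$ with $\|u\|_2\le\lambda\gamma/(3\Delta)$. Put $w=u/\lambda$, so $\|w\|_2\le\gamma/(3\Delta)\le1$. For every $S$ and $v\in\mathcal V_S$,
$$\sum_{j\ne i}w_jf_{S,v}(T_j)=v(T_i)+(1-\lambda)\,v(S)\sum_{j\ne i}w_j1[T_j=S].$$
If $S=T_i$, this equals $f_{S,v}(T_i)$. Otherwise, by (9), it differs from $f_{S,v}(T_i)=\lambda v(T_i)$ by at most $2\omega+\|w\|_\infty\le\gamma/\Delta$. So the other curves $\gamma$-span $T_i$. ∎

**Lemma D.3.** If $4K\le\min\{\lambda^{-(H-1)},q^{t+1}/H\}$, then every algorithm without a simulator has $\mathcal R_K\ge\Delta K/2$ for some $S$.

*Proof.* Consider a reference MDP in which every legal curve has survival probability $\lambda$ and all losses are zero. Couple the algorithm's run there with its run under a uniformly random $S$. The runs agree until the algorithm plays $S$ or reaches a point in layer $H$.

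The reference run is independent of $S$, so it plays $S$ with probability at most $HK/q^{t+1}\le1/4$. It reaches a point in layer $H$ with probability at most $K\lambda^{H-1}\le1/4$.

With probability at least $1/2$, the total loss in the true run is therefore zero. It is always at least $-\Delta K$, which is the optimum. Averaging over $S$ proves the claim. ∎

### D.2 Proof of Main Theorem

*Proof of Theorem 5.1.* (a) Let $m=\min\{p,H-1\}$. By Bertrand's postulate, there is a prime $q$ between $(4K)^{1/m}$ and $2(4K)^{1/m}$. For large $K$ we have $q\ge\max\{H,(3p)^p\}$. Set
$$t=p,\qquad\lambda=1/q,\qquad\Delta=(18q^4)^{-1/p}.$$
We check that $d(\gamma)\le\gamma^{-p}$ using Lemma D.2.

- For $\Delta\le\gamma\le1$, we have $d(\gamma)=1$.
- For $3p\Delta/q\le\gamma<\Delta$, we have $d(\gamma)\le\Delta^{-p}(\Delta/\gamma)^2\le\gamma^{-p}$, since $p\ge2$.
- For $\gamma<3p\Delta/q$, we have $\gamma^{-p}\ge18q^4(q/(3p))^p\ge q^{p+1}\ge d(\gamma)$.

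Also $A=q^{p+1}$ and $|\mathcal X|=A+1$, so $\log(A|\mathcal X|)=O(p\log K)$. Since $4K\le q^m\le\min\{q^{H-1},q^{p+1}/H\}$, Lemma D.3 gives
$$\mathcal R_K\ge\tfrac12K(18q^4)^{-1/p}=\Omega\big(K^{1-4/(pm)}\big).$$

(b) Set $t=H$, $\lambda=1/2$ and $\Delta=1$. Take a prime $q\in[12H^2/\varepsilon,24H^2/\varepsilon]$ and let $\gamma=3H/q$. Then $2H\gamma\le\varepsilon/2$, $d(\gamma)\le8q^4/H^2$ and $\log A=(H+1)\log q$. Theorem 3.1(a) gives the upper bound. Lemma D.3 gives the lower bound whenever $4K\le2^{H-1}$. ∎

*Proof of Remark 5.2.* Choose at most $q^2$ curves whose indicator vectors form a basis for the span of all curve indicators. Query their losses in layer $H$. If one loss equals $-\Delta$, that curve is $S$. Otherwise the answers give $|T\cap S|$ for the basis curves, and by linearity for every curve $T$. This identifies $S$. ∎
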